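# A Short Proof of the Identification Theorem for Conditional Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the procedure of [Tian, 2004], which expresses a conditional causal effect $P_t(s|c)$ in terms of the observed distribution when the causal graph has hidden variables. We prove from the definition of a causal model that the procedure takes polynomial time, that its output is correct, and that it fails only on unidentifiable effects. The first two claims follow from one lemma on sums of products. The third follows from one pair of strictly positive parity models that covers every failure. The proofs use no *do*-calculus, no d-separation, and no earlier identification theorem.

## 1 Introduction

This paper revisits the question of when a causal graph and nonexperimental data determine $P_t(s|c)$, the distribution of outcomes $S$ given covariates $C$ after an intervention on $T$. A polynomial-time procedure for computing this quantity was given in [Tian, 2004]. Its correctness rests on three lemmas imported from [Tian and Pearl, 2002, Tian and Pearl, 2003]. Whether its failure implies unidentifiability was left open.

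For unconditional effects, that question was settled by [Shpitser and Pearl, 2006a] and [Huang and Valtorta, 2006], and the algorithm was later condensed to one formula by [Richardson *et al.*, 2023]. Conditional effects were reduced to unconditional ones in [Shpitser and Pearl, 2006b]; see also [Shpitser, 2008]. There, correctness comes from the second rule of *do*-calculus together with the unconditional algorithm. Completeness comes from extending an unconditional counterexample along a back-door path, by an induction with several cases, and positivity of the observed distribution is not required. More general settings were treated in [Lee *et al.*, 2020, Correa *et al.*, 2021]. [Kivva *et al.*, 2023] observed that the constructions in those two papers violate positivity, and supplied a proof that respects it. Their proof starts from the unconditional completeness theorem and distinguishes two cases, the second of which has three subcases.

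We give a short, self-contained proof of both directions. The statements are known. For Tian's theorem (Theorem 1) the gain is one of economy. The identities and the final cancellation are due to Tian and Pearl and to Tian, but the three imported lemmas become one, proved by a telescoping product.

For the converse (Theorem 2) the argument is different from the earlier ones. Two models that agree on $P_t(c)$ and disagree on $P_t(s,c)$ must disagree on $P_t(s|c)$. This disposes of the easy case in [Shpitser and Pearl, 2006b] and [Kivva *et al.*, 2023], and their work goes into the remaining cases. We show that *the two models can always be made to agree on $P_t(c)$*, so no other case arises. To do so we combine the parity equations of [Shpitser and Pearl, 2006a] with the dining cryptographers protocol of [Chaum, 1988], which hides the difference between the models from $C$ and reveals it to $S\cup C$. Letting a variable carry several coordinates is a standard device; see, for instance, [Kivva *et al.*, 2022]. The unconditional theorem comes out as the case $C=\emptyset$.

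Section 2 fixes the definitions, and Section 3 proves the lemma on sums of products. Section 4 states the procedure and proves it correct. Section 5 constructs the counterexamples, and Section 6 concludes.

## 2 Notation, Models, and the Identification Problem

A *causal graph* $G$ on the observed variables $V=\{V_1,\dots,V_n\}$ has directed edges (*arrows*), which form no directed cycle, and bidirected edges. We often write $i$ for $V_i$, and we number the variables so that every arrow points to a larger index.

For $A\subseteq V$, let $G_A$ be the subgraph induced on $A$. Its *c-components* are its connected components under the bidirected edges alone. We write $Pa(A)$ for $A$ together with its parents, and $An(A)$ for $A$ together with its ancestors. A subscript names the graph when it is not $G$. Variables have finite domains, lowercase letters denote values, and $\sum_A$ sums over the values of the variables in $A$.

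A *model* with graph $G$ consists of independent hidden variables $U$ and a conditional distribution $P(v_i|pa_i,u^i)$ for each $V_i$, given its observed parents and its hidden parents $U^i$. Two variables may share a hidden parent only if a bidirected edge joins them.[^1] A conditional distribution may ignore some of its arguments. Following Tian and Pearl, put

$$Q[A]=\sum_u P(u)\prod_{i\in A}P(v_i|pa_i,u^i),\qquad A\subseteq V. \tag{1}$$

This is a function of $v$ that depends only on the variables in $Pa(A)$, and $Q[\emptyset]=1$. The observed distribution is $P(v)=Q[V]$. The distribution $P_t$ of $V\setminus T$ under the intervention $do(t)$ is $Q[V\setminus T]$ evaluated at $T=t$.

A model is *positive* if $P(v)>0$ for all $v$. In a positive model $Q[A]\ge Q[V]>0$, so all the divisions below are legitimate.

**Definition 1 (Identifiability)** *Let $T,S,C$ be disjoint subsets of $V$. The effect $P_t(s|c)$ is* identifiable *in $G$ if any two positive models with graph $G$ and the same observed distribution agree on $P_t(s|c)$ for all $t,s,c$.*

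As in [Tian, 2004], the definition ranges over all models with graph $G$ and does not fix the domains in advance.

[^1]: Arrows among hidden variables may also be allowed. A bidirected edge then stands for a common hidden ancestor that reaches both ends through hidden variables. The proofs are unchanged. Sets with no bidirected edge between them still have independent hidden parents, and a bit shared along a bidirected edge can be drawn at the common ancestor and copied down.

## 3 Computing Q-factors

Write $A_{\le i}$ and $A_{<i}$ for the members of $A$ with index at most $i$ and less than $i$, respectively.

**Lemma 1** *Let $B\subseteq A\subseteq V$, and let the model be positive.*

*(i) If no arrow points from $A\setminus B$ into $B$, then $Q[B]=\sum_{A\setminus B}Q[A]$.*

*(ii) If no bidirected edge joins $A\setminus B$ to $B$, then $Q[A]=Q[B]\,Q[A\setminus B]$ and*

$$Q[B]=\prod_{i\in B}\frac{Q[A_{\le i}]}{Q[A_{<i}]}. \tag{2}$$

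*Each numerator and denominator in (2) is a marginal of $Q[A]$.*

*Proof.* (i) In (1), sum out the variables of $A\setminus B$ in decreasing order. When its turn comes, each occurs only in its own factor, which sums to one.

(ii) The hidden parents of $B$ and of $A\setminus B$ are independent, so the expectation (1) factors. Apply this factorization to $A_{\le i}$ and $A_{<i}$ for $i\in B$. These two sets have the same part outside $B$, so

$$\frac{Q[A_{\le i}]}{Q[A_{<i}]}=\frac{Q[B_{\le i}]}{Q[B_{<i}]}.$$

The product of the right-hand sides telescopes to $Q[B]$. The last assertion is an instance of (i). ∎

Figure 1 applies the two parts of the lemma in turn. It is the routine Identify of [Tian and Pearl, 2003], written as a loop that includes the initial passage from $V$ to a c-component of $G$. By Lemma 1, any expression it returns equals $Q[K]$.

> **Identify**$(K)$
>
> INPUT: a set $K$ such that $G_K$ has one c-component.
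>
> Start with $H=V$ and $Q[H]=P(v)$. Repeat these steps until neither changes $H$:
>
> 1. Replace $H$ by the c-component of $G_H$ containing $K$, and update $Q[H]$ by (2).
> 2. Replace $H$ by $An(K)_{G_H}$, and update $Q[H]$ by Lemma 1(i).
>
> Return $Q[H]$ if $H=K$, and FAIL otherwise.

Figure 1: Computing $Q[K]$ from the observed distribution.

## 4 Computing Conditional Causal Effects

Fix disjoint sets $T,S,C$ and put

$$D=An(S\cup C)_{G_{V\setminus T}},\qquad F=D\setminus(S\cup C).$$

Figure 2 states the procedure of [Tian, 2004]. Our set $L$ is the union of the members of the families called $N$ and $I_0$ there, and the early exit in that paper's second phase is the case $L=\emptyset$.[^2]

> **Algorithm 1**
>
> *Phase 1.* Find $D$, $F$, and the c-components $D_1,\dots,D_l$ of $G_D$.
>
> *Phase 2.* Run Identify$(D_j)$ for each $j$. Let $L$ be the union of the $D_j$ on which it fails.
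>
> *Phase 3.* While some $D_j\not\subseteq L$ has $Pa(D_j)\cap Pa(L)\cap F\ne\emptyset$, add $D_j$ to $L$. Then put $F_0=F\cap Pa(L)$ and $F_1=F\setminus F_0$.
>
> *Phase 4.* If $Pa(L)$ meets $S$, return FAIL. Otherwise return $\Phi/\sum_S\Phi$, where
> $$\Phi=\sum_{F_1}\ \prod_{D_j\not\subseteq L}Q[D_j].$$

Figure 2: Tian's procedure for $P_t(s|c)$.

[^2]: It matters that $Pa(A)$ contains $A$, as it does in [Tian, 2004]. The procedure is reported to be unsound in [Shpitser and Pearl, 2006b, Lemma 3]. The trace given there leaves a component $\{Y\}$ unmoved although $Y\in F_0$, which corresponds to reading $Pa(\{Y\})$ as excluding $Y$.

**Theorem 1** *[Tian, 2004] Algorithm 1 takes time polynomial in $n$. Any expression it returns is a function of $P(v)$ that equals $P_t(s|c)$ in every positive model with graph $G$.*

*Proof.* Every factor of $\Phi$ was computed from $P(v)$ by Identify, and their product is $Q[D\setminus L]$ by Lemma 1(ii). This product does not depend on $F_0$, because Phase 3 has stopped. By the definition of $F_1$, the factor $Q[L]$ does not depend on $F_1$. Lemma 1(i) removes the variables outside $D$ from $Q[V\setminus T]$, so

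$$P_t(s,c)=\sum_F Q[D]=\sum_F Q[L]\,Q[D\setminus L]=\Big(\sum_{F_0}Q[L]\Big)\,\Phi. \tag{3}$$

If $Pa(L)$ misses $S$, the first factor does not depend on $s$. It cancels on division by $P_t(c)=\sum_S P_t(s,c)$, leaving $\Phi/\sum_S\Phi$.

There are at most $n$ calls to Identify, each with at most $n$ rounds. A round makes two graph searches and writes $O(n)$ sums and quotients, in which the previous $Q[H]$ is referred to by name. It therefore costs $O(n^2)$ steps. Phase 3 enlarges $L$ at most $n$ times, at a cost of $O(n^2)$ each time. The expression is thus produced in $O(n^4)$ steps. ∎

We next record what a failed call to Identify leaves behind. It is essentially the *hedge* of [Shpitser and Pearl, 2006a].

**Lemma 2** *Suppose that Identify fails on a c-component $K$ of $G_D$, and let $H$ be its final set. Then $G_H$ has one c-component, every member of $H\setminus K$ has a child in $H$, and $H\setminus K$ meets $T$.*

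*Proof.* Neither step changes $H$, so $G_H$ has one c-component and $H=An(K)_{G_H}$. This gives the first two claims. If $H$ missed $T$, then $H=An(K)_{G_H}$ would lie in $D$. Being connected by bidirected edges, it would equal the c-component $K$, and the call would have succeeded. Since $K$ misses $T$, the third claim follows. ∎

The graphical criterion quoted as Theorem 1 in [Tian, 2004] follows at once.

**Corollary 1** *[Tian and Pearl, 2002] If no bidirected path in $G_{An(S\cup C)}$ joins the variable $X$ to a child of $X$, then $P_x(s|c)$ is identifiable.*

*Proof.* A failed call would give a set $H\subseteq An(K)\subseteq An(S\cup C)$ containing $X$, a child of $X$, and a bidirected path between them. Hence no call fails, $L=\emptyset$, and Theorem 1 applies. ∎

## 5 Unidentifiable Conditional Causal Effects

We begin with an example. All arithmetic on bits is modulo 2. Consider $P_x(y|w)$ in the graph with edges $X\to W$, $X\leftrightarrow W$ and $W\to Y$. Identify fails on $\{W\}$, but $Pa(\{W\})$ misses $Y$, so Algorithm 1 succeeds and its output equals $P(y|x,w)$.

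Now reverse the last edge to $Y\to W$, so that the algorithm fails. Take independent bits $u,k,\eta$, where $u$ and $k$ are fair and $\eta$ equals 1 with probability $1/3$. For $\theta\in\{0,1\}$ let

$$X=u,\qquad Y=k,\qquad W=Y+\eta+\theta\,(u+X).$$

Without intervention $u+X=0$, so $\theta$ is invisible. Under $do(x)$ the bit $W$ is fair for both values of $\theta$, because $k$ masks it. But $Y+W$ is biased for $\theta=0$ and fair for $\theta=1$. The two models agree on $P_x(w)$ and disagree on $P_x(y,w)$.

In general, a mask can be shared across any bidirected edge, and across any arrow whose tail is not conditioned on. Accordingly, let $G^*$ be $G_D$ with the arrows out of $C$ deleted. Connectivity in $G^*$ ignores the type and direction of edges.

**Theorem 2** *The following are equivalent.*

*(a) $P_t(s|c)$ is identifiable in $G$.*

*(b) Algorithm 1 returns an expression.*

*(c) Identify succeeds on every c-component of $G_D$ that is connected in $G^*$ to a member of $S$.*

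The proof needs one elementary fact, which also underlies the protocol of [Chaum, 1988]. Call a vector of bits *even* if its entries sum to zero.

**Lemma 3** *Put an independent fair bit, called a* key, *on each edge of a connected loopless multigraph. Let $\sigma_i$ be the sum of the keys at vertex $i$. Then $\sigma$ is uniform on the even vectors. In particular, the $\sigma_i$ indexed by any proper subset of the vertices are independent fair bits.*

*Proof.* The map from keys to $\sigma$ is linear, so $\sigma$ is uniform on its image. Every vector in the image is even, since an edge has two ends. Setting the keys to 1 exactly on a path from $i$ to $j$ gives the vector supported on $\{i,j\}$, and these vectors span the even vectors. ∎

*Proof of Theorem 2.* Theorem 1 gives (b)⇒(a).

For (c)⇒(b), note that any member of $Pa(D_j)\cap(S\cup F)$ is connected to $D_j$ in $G^*$. Hence each component added in Phase 3 is connected to one already in $L$, and so to one on which Identify fails. A member of $S\cap Pa(L)$ would therefore contradict (c).

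For (a)⇒(c), suppose that Identify fails on a c-component $K$ of $G_D$, with final set $H$. Suppose also that the connected component $R$ of $G^*$ containing $K$ contains a variable $V_y\in S$. We construct two models $M_0$ and $M_1$ that violate Definition 1.

**The models.** For each $j\in H\setminus K$ choose a child $p(j)\in H$, using Lemma 2. For each $j\in R\cap F$ choose a child $q(j)\in D$, using the definition of $D$. Since $j\notin C$, we have $q(j)\in R$. Draw the following bits, all independently:

- keys on the bidirected edges of $G_H$, with vertex sums $\alpha_i$ for $i\in H$;
- a second set of keys on the edges of $G^*$ within $R$, with vertex sums $\beta_i$ for $i\in R$;
- a private noise bit $\eta_i$ for each $i\in R$, equal to 1 with probability $1/3$.

A key on a bidirected edge is a hidden parent of its two ends. A key on an arrow is drawn by the tail and stored in the tail's value, where the head reads it. For $\theta\in\{0,1\}$, the model $M_\theta$ has the equations

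$$a_i=\alpha_i+\sum_{j:\,p(j)=i}a_j \qquad (i\in H), \tag{4}$$

$$b_i=\beta_i+\eta_i+\sum_{j:\,q(j)=i}b_j+\begin{cases}\theta\,a_i& i\in K\\ 0& i\notin K\end{cases}\qquad (i\in R). \tag{5}$$

The value of $V_i$ is the tuple consisting of $a_i$ if $i\in H\setminus K$, of $b_i$ if $i\in R$, and of the keys on arrows leaving $i$. A variable with an empty tuple is constant. For $i\in K$ the bit $a_i$ is *not* recorded; it only abbreviates the right side of (4). Each variable reads only its parents and its own random bits, so both models have graph $G$.

Let $t$ set every bit of $T$ to zero. Since $T$ misses $R$, the only effect of $do(t)$ is to replace (4) by $a_i=0$ for $i\in H\cap T$.

**Step 1: the models have the same positive $P(v)$.** Add the equations (4). The $\alpha_i$ sum to zero, and each $a_j$ with $j\notin K$ occurs once on each side. Thus $(a_i)_{i\in K}$ is even.

Now condition on all the random bits except the second set of keys on the bidirected edges of $G_K$. This fixes every $a_i$ and every arrow key. The remaining keys are hidden, and by Lemma 3 they contribute a uniform even vector to $(\beta_i)_{i\in K}$. Adding the fixed even vector $(\theta a_i)_{i\in K}$ does not change the distribution of that contribution. So $P(v)$ does not depend on $\theta$.

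For positivity, prescribe any $v$. By Lemma 3 the $\alpha_i$ with $i\in H\setminus K$ can take the values that produce the prescribed $a_i$. The arrow keys can take their prescribed values. The $\eta_i$ can then be chosen to satisfy (5).

**Step 2: the models have the same $P_t(c)$.** Under $do(t)$, the vector $a$ is the same function of $\alpha$ in both models. Condition on $\alpha$ and $\eta$. By Lemma 3, the $\beta_i$ with $i\in R\setminus\{y\}$ are independent fair bits. As $y\notin F$, the bit $b_y$ occurs on no right side of (5). Those equations, solved in increasing order, therefore map $(\beta_i)_{i\ne y}$ bijectively to $(b_i)_{i\ne y}$.

In both models, then, $(b_i)_{i\ne y}$ is uniform and independent of $a$. These two vectors determine the value of $C$, because $y\notin C$ and no member of $C$ stores an arrow key.

**Step 3: the models have different $P_t(s,c)$.** Adding the equations (5) gives

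$$Z:=\sum_{i\in R\setminus F}b_i=\sum_{i\in R}\eta_i+\theta\sum_{i\in K}a_i,$$

and $Z$ is a function of the variables in $S\cup C$.

Let $J$ be the set of $i\in H$ whose path $i,p(i),p(p(i)),\dots$ reaches $K$ without meeting $T$. Then $K\subseteq J\subseteq H\setminus T$, so $J$ is a nonempty proper subset of $H$ by Lemma 2. The indices $j$ with $p(j)\in J$ are the members of $J\setminus K$ and some members of $T$. Under $do(t)$, adding (4) over $J$ therefore gives

$$\sum_{i\in K}a_i=\sum_{i\in J}\alpha_i .$$

By Lemma 3 this is a fair bit, and it is independent of $\eta$. Hence, under $do(t)$, the mean of $(-1)^Z$ is $3^{-|R|}$ in $M_0$ and $0$ in $M_1$.

Since $P_t(s,c)=P_t(s|c)P_t(c)$, Steps 2 and 3 show that the models disagree on $P_t(s|c)$ for some $s$ and $c$. By Step 1, the effect is not identifiable. ∎

**Remark.** Condition (c) lets one replace Phase 3 by a single graph search. Take $L$ to be the part of $D$ not connected to $S$ in $G^*$, and return FAIL if Identify fails outside $L$. By the observation used for (c)⇒(b), $Pa(L)$ misses $S$ and $Pa(L)\cap Pa(D\setminus L)$ misses $F$. So (3) and the cancellation after it hold for this $L$ too. This form of the answer corresponds to the ancestral components of [Correa *et al.*, 2021, Lemma 3]; see also [Correa and Bareinboim, 2020].

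## 6 Conclusion and Further Questions

The correctness of Tian's procedure follows from two properties of the product (1): a childless variable can be summed out, and factors with independent hidden parents separate. Its completeness follows from one property of random keys on a connected graph. Masking with those keys forces the two counterexample models to agree on $P_t(c)$, which removes the need to consider where the failed component lies relative to $S$ and $C$.

Our counterexamples let a variable carry several bits, and we have not addressed domains fixed in advance. Is there an equally short positive construction with binary observed variables? It would also be of interest to carry the masking argument over to identification from several experimental distributions, the setting of [Kivva *et al.*, 2023].
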